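# Which Functional Convex Averages Are Associative? Continuous Equivariant Synchronization of Periodic Curves

Claude

*Autonomous unpublished manuscript*

*Short title.* Associative Functional Convex Averaging.

## Abstract

The functional convex average of Liu and Müller represents each curve by a time-warping function and an amplitude function, and averages the two components separately. We ask when this operation is associative, so that a subsample may be replaced by its own average without changing the overall average. Associativity turns out to be equivalent to an exact decomposition of variance in the functional convex metric. It fails for area-under-the-curve synchronization, whose average need not be a Fréchet mean.

We find all associative synchronization rules that are defined on all continuous periodic curves, depend continuously on the curve, and commute with time shifts and time reversal. Apart from the cross-sectional rule, and up to folding the period into equal parts, they are the rules in which the amplitude equals a constant plus or minus a potential of the warping measure. The kernel of the potential must be symmetric, convex and unbounded, and must satisfy a non-lattice condition. Each such kernel determines exactly one warping function for every continuous curve. The logarithmic kernel gives the boundary correspondence of the Riemann mapping theorem. With a suitable kernel and sign, the maximum of the average is within any prescribed tolerance of the average of the maxima, uniformly over all samples. By reflection, the construction also yields associative averages for curves on an interval.

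*Key words:* Analysis of variance, associative mean, conformal mapping, curve registration, Fréchet mean, functional data analysis, Lévy process, maximum principle, time warping.

## 1. Introduction

Averages are often computed in stages. Study centers report their own means, which are later pooled, or a running mean is updated when an observation arrives. One expects the result to be independent of the grouping. This property, associativity, is the central axiom in the characterization of numerical means by Kolmogorov (1930).

For curves whose features occur at individual times, the pointwise mean is associative but flattens peaks. Registration methods address the second problem; see Kneip and Gasser (1992), Ramsay and Li (1998), Srivastava et al. (2011) and the review by Marron et al. (2015). Liu and Müller (2004) proposed a particularly direct scheme. A fixed rule parametrizes the graph of each curve as $(X(t),Y(t))$, the pairs are averaged, and the averaged pair is read as the graph of a new curve. The $L^2$ distance between pairs provides a metric. Their main rule uses the accumulated area under the curve. Chakraborty and Panaretos (2021) use the accumulated variation, and Ciuclea, Longari and Tumpach (2025) compare and average planar contours through families of canonical parametrizations.

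The averaged pair need not be the parametrization that the rule assigns to the averaged curve. When it is not, a second stage of averaging starts from a different pair than the one produced by the first. On special classes of curves this difficulty does not arise. Examples are increasing curves parametrized by their level, and curves with a fixed sequence of peaks and troughs under piecewise linear landmark registration. We ask which rules avoid it for *all* continuous curves. To our knowledge this question has not been considered.

We answer it for periodic curves, assuming that the rule is continuous and has no preferred origin or direction of time. No differentiability or parametric form is assumed. The nontrivial solutions are built from the equation

$$f(X(t))=\lambda\pm\int_0^1 g(t-s)\,dX(s),$$

in which $f$ is the observed curve, $X$ and the constant $\lambda$ are unknown, and the kernel $g$ ranges over a class that we determine exactly.

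One member of this class is classical, although we do not know of its use for averaging time-warped data. For the logarithmic kernel the equation is Theodorsen's equation for the conformal map onto a starlike domain (Gaier 1964). Its solvability follows from the theorems of Riemann and Carathéodory. Uniqueness is treated by von Wolfersdorf (1984), a discrete version by Gutknecht (1977), and quantitative stability by Arioli (2026). That literature concerns one convolution operator, the Hilbert transform. Our results identify all convolution operators with the same reflection symmetry for which the equation is well posed on continuous curves. Changes of variable that improve the Fourier coefficients of a continuous function also have a long history, starting with the conformal construction of Bohr and Pál; see Saakyan (1979). Those results assert that a good change of variable exists, whereas averaging requires a unique choice that is preserved by convex combinations.

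Section 2 gives equivalent forms of associativity and shows that it fails for the area-under-the-curve rule. The associative rules are constructed in section 3. Section 4 contains the classification and its statistical consequences, and section 5 discusses limitations. All proofs are collected in the Appendix.

## 2. Synchronization Rules and Associativity

Let $\mathbb T=\mathbb R/\mathbb Z$. Functions on $\mathbb T$ are identified with functions of period 1, and $\hat h(k)=\int_0^1h(t)e^{-2\pi ikt}dt$, with the analogous notation for measures.

**2.1 Rules and Averages.** Let $\mathcal W$ be the space of real continuous functions on $\mathbb T$. Let $\mathcal H$ be the set of continuous, strictly increasing $X:\mathbb R\to\mathbb R$ with $X(t+1)=X(t)+1$. Both carry the uniform topology. A pair in the convex set $\mathcal S=\mathcal H\times\mathcal W$ represents the curve $\psi(X,Y)=Y\circ X^{-1}$.

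A *synchronization rule* is a map $f\mapsto X_f$ from $\mathcal W$ to $\mathcal H$. We write

$$Y_f=f\circ X_f,\qquad s(f)=(X_f,Y_f),\qquad \mathcal C=\{s(f):f\in\mathcal W\}.$$

For weights $p_i\ge0$ with sum 1, the functional convex average is

$$\bigoplus_i p_if_i=\psi\Big(\sum_ip_i\,s(f_i)\Big).\tag{1}$$

The functional convex scalar product and distance are $\langle f,h\rangle_\oplus=\langle s(f),s(h)\rangle$ and $d_\oplus(f,h)=\|s(f)-s(h)\|$, computed in $L^2[0,1]\times L^2[0,1]$. The classification will use two assumptions.

(A1) The map $f\mapsto X_f$ is continuous.

(A2) For every map $\theta(t)=\pm t+a$ and every $f$, $X_{f\circ\theta}=\theta^{-1}\circ X_f\circ\theta$.

Under (A2), an even curve has an odd warping function, which fixes $0$ and $1/2$. A curve on $[0,T]$ can be rescaled to $[0,1/2]$ and extended evenly. Each such rule therefore induces a rule on an interval with fixed endpoints, which is the setting of Liu and Müller (2004).

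**2.2 Equivalent Forms of Associativity.** We call a rule *associative* if, for all curves $f_1,f_2,h$ and all $\alpha,p\in[0,1]$,

$$\alpha\{pf_1\oplus(1-p)f_2\}\oplus(1-\alpha)h=\alpha pf_1\oplus\alpha(1-p)f_2\oplus(1-\alpha)h.\tag{2}$$

The left side applies (1) twice and the right side applies it once. The two propositions of this section do not assume (A1) or (A2). They hold with the same proofs for rules on an interval, and for rules defined only on positive curves.

**Proposition 2.1** *The following are equivalent.*

(a) *The rule is associative.*

(b) *The set $\mathcal C$ is convex.*

(c) *$\langle h,pf_1\oplus(1-p)f_2\rangle_\oplus=p\langle h,f_1\rangle_\oplus+(1-p)\langle h,f_2\rangle_\oplus$ for all $f_1,f_2,h$ and $p$.*

(d) *For every weighted sample with average $\bar f=\bigoplus p_if_i$, and every $h$,*

$$\sum_ip_i\,d_\oplus^2(h,f_i)=d_\oplus^2(h,\bar f)+\sum_ip_i\,d_\oplus^2(\bar f,f_i).\tag{3}$$

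Applied within groups, with $h$ the overall average, (3) splits the total variation into parts between and within groups. It also shows that $\bar f$ is the unique Fréchet mean, that is, the unique minimizer of the left side.

**2.3 Rules That Ignore the Amplitude Scale.** Many rules are unaffected by the unit in which the amplitude is measured. Subject to mild continuity, such a rule cannot both register and be associative.

**Proposition 2.2** *Suppose that a rule is associative, is continuous at the constant curve $1$, and satisfies $X_{cf}=X_f$ for all $c>0$. Then $X_f$ does not depend on $f$, and (1) is the cross-sectional average.*

In particular, the area-under-the-curve rules on positive curves,

$$X_f^{-1}(x)=\Big\{\int_0^xf^r\Big/\int_0^1f^r\Big\}^{1/r},\qquad 0\le x\le1,$$

are not associative for any $r>0$.

For $r=1$ the failure is easy to see directly. A pair belongs to $\mathcal C$ exactly when $X\in C^1$ and $YX'$ is constant. Let $f$ be a nonconstant, positive, continuous probability density. Let $(\bar X,\bar Y)$ be the midpoint of $s(1)$ and $s(f)$, and put $\bar f=\psi(\bar X,\bar Y)$. Then

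$$\bar Y\bar X'=\frac{(1+Y_f)^2}{4Y_f}$$

is not constant, so $X_{\bar f}\ne\bar X$.

Now multiply both curves by $c>0$. Up to an additive constant, the Fréchet criterion at $h$ is $\|s(h)-(\bar X,c\bar Y)\|^2$. At the convex average $c\bar f$ this is at least $\|X_{\bar f}-\bar X\|^2>0$. At $h=c(\bar X^{-1})'$ it is $O(c^2)$. For small $c$, the convex average is therefore not a Fréchet mean.

Liu and Müller state property (c) and the Fréchet mean property for general rules (Proposition 2.2(a) and Theorems 4.1 and 4.2 of their December 2003 manuscript). These statements need a further hypothesis, and their proofs implicitly use (b). Their limit theory does not use it.

## 3. Potential Synchronization and Examples

**3.1 Kernels and the Synchronizing Equation.** Consider a measure

$$g=\sigma\delta_0+\kappa(t)\,dt$$

on $\mathbb T$. Here $\sigma\ge0$, and $\kappa$ is convex and integrable on $(0,1)$, with $\kappa(t)=\kappa(1-t)$ and $\kappa(1/2)=0$. Thus $g\ge0$. Write $\|g\|$ for its total mass, and $\nu$ for the nonnegative measure $\kappa''$ on $(0,1)$. We call $g$ *admissible* if two further conditions hold.

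(K1) Either $\sigma>0$ or $\kappa(0+)=\infty$.

(K2) The measure $\nu$ is not concentrated on $N^{-1}\mathbb Z$ for any integer $N\ge1$.

For $X\in\mathcal H$, the Stieltjes measure $dX$ is a probability measure on $\mathbb T$. Given a sign $\varepsilon\in\{-1,1\}$, consider the equation

$$f\circ X=\lambda+\varepsilon\,g*dX,\qquad\int_0^1\{X(t)-t\}\,dt=0.\tag{4}$$

The first identity means that the measure $g*dX$ has density $\varepsilon(f\circ X-\lambda)$.

**Theorem 3.1** *Let $g$ be admissible and $\varepsilon=\pm1$. For every $f\in\mathcal W$, equation (4) has exactly one solution $(X,\lambda)\in\mathcal H\times\mathbb R$. The resulting rule, denoted by $X_f^{g,\varepsilon}$, is associative and satisfies (A1) and (A2).*

We refer to it as *potential synchronization*. Equation (4) is nonlinear in $X$ for given $f$, but it is an affine relation between $X$ and $Y=f\circ X$. This is the source of associativity.

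The conditions on $g$ have a probabilistic meaning. By (8) in the Appendix, $L\phi=g*\phi''$ is the generator of a symmetric Lévy process on $\mathbb T$, with diffusion coefficient $\sigma$ and jump measure $\nu$. Every such process arises from one kernel, obtained by integrating $\nu$ twice. Condition (K1) says that the paths have unbounded variation. Condition (K2) says that the jumps generate a dense subgroup.

**3.2 Examples.** First take $\sigma=0$ and $\kappa(t)=-(c/\pi)\log\sin\pi t$ with $c>0$. Then $\hat g(k)=c/(2\pi|k|)$ for $k\ne0$, and $\|g\|=(c/\pi)\log2$. Equation (4) states that $X(t)-t$ is the conjugate function of $\varepsilon c^{-1}f\circ X$. This is Theodorsen's equation for the domain whose boundary has radius $\exp\{2\pi\varepsilon f(x)/c\}$ at angle $2\pi x$. Synchronized time is harmonic measure on this boundary.

The kernels $\kappa(t)=c\{(\sin\pi t)^{-\beta}-1\}$, with $0<\beta<1$ and $\sigma=0$, are also admissible. The amplitude is then a potential of Riesz type.

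For $\sigma,\beta>0$ and $\kappa(t)=\beta(t-1/2)^2/2$, one has $\|g\|=\sigma+\beta/24$. With $u(t)=X(t)-t$, equation (4) becomes the periodic boundary value problem

$$\sigma u''-\beta u=\varepsilon\{f(t+u)\}'.$$

Finally, one may fold a curve before synchronizing it. For an integer $q\ge1$, set

$$R_qf(x)=\frac1q\sum_{j=0}^{q-1}f\Big(\frac{x+j}q\Big),\qquad X_f^{g,\varepsilon,q}(t)=\frac1q\,X^{g,\varepsilon}_{R_qf}(qt).\tag{5}$$

This rule uses only the harmonics of $f$ whose order is divisible by $q$. For $q=1$ it is the rule of Theorem 3.1.

## 4. Classification and Properties of Associative Averages

**4.1 The Classification.** Our main result is that there are no further examples.

**Theorem 4.1** *A synchronization rule on $\mathcal W$ is associative and satisfies (A1) and (A2) if and only if one of the following holds.*

(i) *$X_f(t)=t$ for all $f$ and $t$.*

(ii) *$X_f=X_f^{g,\varepsilon,q}$ for all $f$, for some admissible kernel $g$, sign $\varepsilon$ and integer $q\ge1$.*

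*In case (ii), the rule determines $(g,\varepsilon,q)$.*

The rules in (i), and those in (ii) with $q\ge2$, leave every curve $A\cos2\pi x$ unwarped. An associative rule that satisfies (A1) and (A2) and warps even one such curve is therefore a potential synchronization.

Theorem 4.1 also characterizes equations of Theodorsen's type. Let $b_k=b_{-k}$, $k\ne0$, be real numbers, not all zero, and consider

$$\widehat{dX}(k)=b_k\,\widehat{f\circ X}(k)\quad(k\ne0),\qquad\int_0^1\{X(t)-t\}\,dt=0.\tag{6}$$

If (6) has a unique solution in $\mathcal H$ for each $f\in\mathcal W$, depending continuously on $f$, then the solution is an associative rule satisfying (A1) and (A2). Hence (6) is well posed in this sense exactly when, for some $(g,\varepsilon,q)$ as in (ii), $b_{qk}=\varepsilon/\hat g(k)$ and all other $b_k$ vanish.

**4.2 Population Means.** For a random curve $F$, let $E_\oplus F=\psi(EX_F,EY_F)$.

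**Corollary 4.1** *Consider an associative rule satisfying (A1) and (A2).*

(a) *If $E\sup|F|^2<\infty$, then for all $h\in\mathcal W$,*

$$E\,d_\oplus^2(h,F)=d_\oplus^2(h,E_\oplus F)+E\,d_\oplus^2(E_\oplus F,F).$$

*Thus $E_\oplus F$ is the unique Fréchet mean.*

(b) *If $Y_f=Y_h$, then $f=h$.*

Part (b) is the cost of associativity. Two distinct time-warped versions of a template are never synchronized exactly.

**4.3 Preservation of the Main Peak.** Approximate registration of the highest peak is nevertheless guaranteed. For $\varepsilon=-1$, equation (4) implies

$$\int_0^1\{\max f-Y_f(t)\}\,dt\le\|g\|.\tag{7}$$

When $\|g\|$ is small, most of synchronized time is therefore spent where the curve is close to its maximum. For the logarithmic kernel, (7) is Koebe's one-quarter theorem for the associated starlike domain.

**Theorem 4.2** *Use the rule $X_f^{g,-1}$ with $g$ admissible, and let $\bar f=\bigoplus p_if_i$.*

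(a) *For every weighted sample in $\mathcal W$,*

$$0\le\sum_ip_i\max f_i-\max\bar f\le\|g\|,$$

*and the constant $\|g\|$ cannot be lowered.*

(b) *Suppose that the $f_i$ are even, and that $\max f_i-f_i(x)\ge\omega(|x-\tau_i|)$ on $[0,1/2]$, where $\tau_i\in[0,1/2]$ and $\omega$ is convex and nondecreasing. Then every maximizer $x^*\in[0,1/2]$ of $\bar f$ satisfies*

$$\omega\Big(\Big|x^*-\sum_ip_i\tau_i\Big|\Big)\le\|g\|.$$

Positive multiples of an admissible kernel are admissible, so $\|g\|$ can be chosen freely. Part (a) needs no common shape, no smoothness and no bound on the warping. Part (b) covers curves on an interval. With $\varepsilon=1$, the corresponding statements hold for minima.

## 5. Discussion and Conclusions

For continuous rules on periodic curves that respect shifts and reversal, associativity reduces the choice of a synchronization rule to a kernel, a sign and a folding number. Every resulting average is a Fréchet mean, can be pooled across groups, and admits an exact analysis of variance. For the unfolded rules, the sign selects whether the highest peak or the lowest trough is registered, and the mass of the kernel is a tolerance in units of amplitude.

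Theorem 4.2 makes no claim about secondary peaks or about the flanks of the main peak. When exact recovery of a common template is the goal, Corollary 4.1(b) shows that one must give up associativity, one of (A1) and (A2), or applicability to all continuous curves. We have not studied numerical performance or noisy observations. The construction applies on an interval, but we have not classified all rules there, nor periodic rules that distinguish the direction of time.

## APPENDIX

We write $u_f(t)=X_f(t)-t$ and $\mu_f=dX_f$. A signed measure is called *bounded below* on a set if it dominates $-C\,dt$ there for some constant $C$, and similarly for *bounded above*.

**Proof of Proposition 2.1.** If $\mathcal C$ is convex, then $s(\bigoplus p_if_i)=\sum p_is(f_i)$, and (a), (c) and (d) are identities in Hilbert space. For the converses, put $z=p\,s(f_1)+(1-p)s(f_2)$, $\bar f=\psi(z)$ and $\bar s=s(\bar f)$. We must show that $\bar s=z$.

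Under (c), $\bar s-z$ is orthogonal to every $s(h)$, hence to $\bar s$ and $z$, and so vanishes. Under (d), expanding the squares gives $\langle s(h)-\bar s,\bar s-z\rangle=0$ for all $h$. Averaging over $h=f_1,f_2$ gives $\bar s=z$.

Assume (a). Write $z=(X,Y)$ and $\bar s=(X\circ\gamma,Y\circ\gamma)$, where $\gamma=X^{-1}\circ X_{\bar f}$. Fix $t$, and let $J$ be the closed interval with endpoints $t$ and $\gamma(t)$. Given $h$, define $\eta=\eta(\alpha)$ by

$$\alpha X(\eta)+(1-\alpha)X_h(\eta)=\alpha X(\gamma(t))+(1-\alpha)X_h(t).$$

By strict monotonicity, $\eta$ is continuous and maps $[0,1]$ onto $J$. By (2),

$$\alpha Y(\eta)+(1-\alpha)Y_h(\eta)=\alpha Y(\gamma(t))+(1-\alpha)Y_h(t).$$

Taking $h$ constant shows that $Y$ is constant on $J$. The same identity then shows that $Y_h$ is constant on $J$ for every $h$. Choosing an $h$ that is constant on no interval gives $\gamma(t)=t$. ∎

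**Proof of Proposition 2.2.** By convexity, $\mathcal C$ contains the midpoint of $s(cf)$ and $s(2)$, which is $((X_f+X_1)/2,\;1+cY_f/2)$. The curve it represents tends uniformly to 1 as $c\downarrow0$. Continuity gives $(X_f+X_1)/2=X_1$. ∎

For the proof of Theorem 3.1, fix an admissible $g$ and set $L\phi=g*\phi''$. For $\phi\in C^2(\mathbb T)$,

$$L\phi(t)=\sigma\phi''(t)+\frac12\int_{(0,1)}\{\phi(t+s)+\phi(t-s)-2\phi(t)\}\,\nu(ds).\tag{8}$$

To see this, let $D(s)$ be half the expression in braces. Then $\kappa*\phi''(t)=\int_0^1\kappa D''$, and we integrate by parts twice. The boundary terms vanish at $0$ because $D=O(s^2)$, $D'=O(s)$, $s\kappa(s)\to0$ and $s^2|\kappa'(s)|\le2s\kappa(s/2)\to0$. The endpoint $1$ is symmetric. The same calculation with $D(s)=\sin^2\pi s$ shows that $\int\sin^2(\pi s)\,\nu(ds)<\infty$, so the integral in (8) converges absolutely.

Proper closed subgroups of $\mathbb T$ are finite, and $\nu$ is symmetric. Hence (K2) gives, for nonempty closed $E\subset\mathbb T$,

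$$E+\operatorname{supp}\nu\subset E\quad\Longrightarrow\quad E=\mathbb T.\tag{9}$$

The next lemma is a version of the standard strong maximum principle for Lévy operators (compare Ciomaga 2012).

**Lemma A.1** *Let $w\in C(\mathbb T)$, and suppose that the distribution $g*w''$ is a continuous function $V$. If $t_0$ maximizes $w$, then $V(t_0)\le0$. If moreover $V(t_0)=0$, then every point of $t_0+\operatorname{supp}\nu$ maximizes $w$.*

*Proof.* Let $w_n$ be smooth mollifications, so that $w_n\to w$ and $Lw_n\to V$ uniformly. For $\eta>0$, let $t_n$ maximize $\phi_n(t)=w_n(t)-\eta\sin^2\pi(t-t_0)$. Then $t_n\to t_0$. By (8), for $0<\delta<1/2$,

$$L\phi_n(t_n)\le\int_{[\delta,1-\delta]}\{\phi_n(t_n+s)-\phi_n(t_n)\}\,\nu(ds).$$

Letting $n\to\infty$ and then $\eta\downarrow0$ gives

$$V(t_0)\le\int_{[\delta,1-\delta]}\{w(t_0+s)-w(t_0)\}\,\nu(ds).$$

The integrand is continuous and nonpositive, and $\delta$ is arbitrary. ∎

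We also use the fixed point theorem of Fan (1952) and Glicksberg (1952). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that it has nonempty convex values and a closed graph.

**Proof of Theorem 3.1.** Replacing $f$ by $-f$, we may take $\varepsilon=1$.

*Compactness.* For $B\ge\|g\|$, let $\mathcal M_B$ be the set of probability measures $\mu$ on $\mathbb T$ with $g*\mu\le B\,dt$. It contains Lebesgue measure, and is convex and weakly compact. Its members have no atoms, since an atom would make $g$ bounded above, contrary to (K1).

For $\mu\in\mathcal M_B$, let $X_\mu$ be the continuous nondecreasing function with $dX_\mu=\mu$ and $\int_0^1\{X_\mu(t)-t\}dt=0$. Distribution functions converge uniformly when their weak limit is continuous. Thus $\mu\mapsto X_\mu$ is continuous on $\mathcal M_B$ for the uniform norm.

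*Existence for $f\in C^1$.* Take $B=\|g\|+2\sup|f'|$. For $\mu\in\mathcal M_B$, put $a=f'\circ X_\mu$. Let $\Gamma(\mu)$ be the set of probability measures $\rho$ such that

$$\int(L\phi+a\phi')\,d\rho=0\quad\text{for all }\phi\in C^2(\mathbb T).$$

By (8), $L\phi+a\phi'\le0$ at a maximizer of $\phi$. The linear space of these functions is therefore disjoint from the open cone of strictly positive functions in $C(\mathbb T)$. By the Hahn–Banach theorem, a nonzero positive functional vanishes on this space, so $\Gamma(\mu)\ne\emptyset$.

Since $g$ is even, each $\rho\in\Gamma(\mu)$ satisfies $(g*\rho)''=(a\rho)'$ in the sense of distributions. Hence

$$(g*\rho)'=a\rho-\Big(\int a\,d\rho\Big)dt.\tag{10}$$

It follows that $g*\rho$ has a density with mean $\|g\|$ and total variation at most $2\sup|f'|$. So $\Gamma(\mu)\subset\mathcal M_B$.

The values of $\Gamma$ are convex, and its graph is closed because $\mu\mapsto a$ is continuous for the uniform norm. Let $\mu\in\Gamma(\mu)$ be a fixed point. Then $a\mu=d(f\circ X_\mu)$, which has total mass zero. By (10), $X_\mu$ solves (4).

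*Existence for continuous $f$.* For any continuous nondecreasing solution, the density of $g*dX$ has mean $\|g\|$ and the same oscillation as $f$. Thus

$$dX\in\mathcal M_B\quad\text{with}\quad B=\|g\|+\max f-\min f.\tag{11}$$

Approximate $f$ uniformly by $C^1$ functions. By (11), a subsequence of the corresponding solutions converges uniformly. The constants $\lambda=\int_0^1f\circ X-\|g\|$ converge too. The limit is a continuous nondecreasing solution for $f$.

*Strict monotonicity.* Let $X$ be a continuous nondecreasing solution and $\mu=dX$. Let $I$ be an open arc with $\mu(I)=0$, so that $f\circ X$ is constant on $I$. For smooth $\phi\ge0$ with compact support in $I$,

$$0=\int\phi''\,(f\circ X-\lambda)\,dt=\int L\phi\,d\mu=\iint\phi(t+s)\,\nu(ds)\,\mu(dt).$$

The last equality uses (8) and the vanishing of $\phi$ near $\operatorname{supp}\mu$. Hence $\operatorname{supp}\mu+\operatorname{supp}\nu$ misses every such arc. By (9), $\operatorname{supp}\mu=\mathbb T$, so $X\in\mathcal H$.

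*Uniqueness.* Let $(X_1,\lambda_1)$ and $(X_2,\lambda_2)$ be solutions. Since $X_1-X_2$ is periodic with mean zero, it equals $w'$ for some $w\in C^1(\mathbb T)$. Moreover,

$$V=g*w''=f\circ X_1-f\circ X_2-(\lambda_1-\lambda_2)$$

is continuous. At each extremum of $w$ we have $X_1=X_2$, and so $V=\lambda_2-\lambda_1$. Lemma A.1, applied to $w$ and $-w$, gives $\lambda_1=\lambda_2$. Its second assertion and (9) then show that every point maximizes $w$. Hence $X_1=X_2$.

*Properties of the rule.* If $f_n\to f$, then by (11) every subsequence of $X_{f_n}$ has a further subsequence converging to a solution for $f$. Uniqueness gives (A1). Uniqueness and the evenness of $g$ give (A2). Finally, $\mathcal C$ consists of exactly those $(X,Y)\in\mathcal S$ for which $Y-g*dX$ is constant and $X(t)-t$ has mean zero. This set is convex. ∎

Differentiating (4) gives a stationary conservation law with Lévy diffusion, and (K1) is what excludes jumps of $X$. For fractional Burgers equations, the corresponding threshold for shocks is known from Alibaud, Droniou and Vovelle (2007) and Kiselev, Nazarov and Shterenberg (2008).

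Two more lemmas prepare the proof of Theorem 4.1.

**Lemma A.2** *For an associative rule satisfying (A1) and (A2), there are unique real numbers $b_k=b_{-k}$, $k\ne0$, such that for all $f$,*

$$\hat\mu_f(k)=b_k\hat Y_f(k)\quad(k\ne0),\qquad\int_0^1u_f=0.\tag{12}$$

*Proof.* The set $\mathcal C$ is closed in $\mathcal S$. Indeed, if $s(f_n)\to(X,Y)\in\mathcal S$, then $f_n\to\psi(X,Y)$, and (A1) applies.

Describe the elements of $\mathcal C$ by $(u,Y)$. By (A2), $\mathcal C$ is invariant under simultaneous translation of $u$ and $Y$, and under $(u,Y)\mapsto(-u(-\cdot),Y(-\cdot))$. Since it is convex and closed in $\mathcal S$, approximation by Riemann sums shows that it is invariant under convolution with any continuous probability density.

For a constant curve, (A2) makes $u$ constant and odd, so $u=0$. Convolving any element of $\mathcal C$ with the uniform density now gives $\int u_f=0$.

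Let $V_k=\{(\hat u_f(k),\hat Y_f(k)):f\in\mathcal W\}\subset\mathbb C^2$. This set is convex and invariant under multiplication by complex numbers of modulus one, so it is absolutely convex. If $(\alpha,0)\in V_k$, then convolution with $1+\cos2\pi kt$ produces an element of $\mathcal C$ with constant amplitude. Hence $\alpha=0$.

If $(\alpha,\beta)$ and $(\alpha',\beta')$ belong to $V_k$, then so does a small positive multiple of $\beta'(\alpha,\beta)-\beta(\alpha',\beta')$. Therefore $\beta'\alpha=\beta\alpha'$. Some element has $\beta\ne0$, since for $f=c\cos2\pi kx$, (A1) gives $\hat Y_f(k)/c\to1/2$ as $c\to0$. Thus $\alpha=m_k\beta$ on $V_k$ for a unique $m_k$.

Reversal sends $(\alpha,\beta)$ to $(-\bar\alpha,\bar\beta)$, so $m_k$ is purely imaginary. Put $b_k=2\pi ikm_k$. Complex conjugation gives $b_{-k}=b_k$. ∎

Call a finite signed measure *unimodal* if it has the form $\sigma\delta_0-\sigma'\delta_{1/2}+\kappa\,dt$, where $\sigma,\sigma'\ge0$, and $\kappa$ is even on $\mathbb T$ and nonincreasing on $(0,1/2)$. Such a measure is bounded below near $0$ and bounded above near $1/2$. Elsewhere it has a locally bounded density.

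**Lemma A.3** *Let $Y_n\in\mathcal W$ be even and nonincreasing on $[0,1/2]$, with $\hat Y_n(1)$ bounded. Then the functions $W_n=Y_n-Y_n(1/4)$ are uniformly bounded on compact subsets of $(0,1/2)$, and a subsequence of $W_n\,dt$ converges weakly to a unimodal measure.*

*Proof.* Since $W_n(t)\cos2\pi t\ge0$, we have $\int|W_n(t)\cos2\pi t|\,dt=\hat Y_n(1)$. This bounds the integral of $|W_n|$ over $[0,1/8]\cup[3/8,1/2]$. By monotonicity, the integral over $[1/8,3/8]$ is no larger. So $W_n$ is bounded in $L^1$, and monotonicity gives the local uniform bound.

Weak compactness and Helly's selection theorem give an even limit with a nonincreasing density on $(0,1/2)$. This limit is nonnegative near $0$ and nonpositive near $1/2$. ∎

**Proof of Theorem 4.1.** Rule (i) clearly has the stated properties. Rule (5) inherits (A1) and (A2) from Theorem 3.1. If $X(t)=\tilde X(qt)/q$ with $\tilde X\in\mathcal H$, then

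$$R_q(f\circ X)=(R_qf)\circ\tilde X.\tag{13}$$

Hence $(X,Y)$ is synchronized for (5) exactly when $X$ has this form and $(\tilde X,R_qY)$ is synchronized for $X^{g,\varepsilon}$. These conditions define a convex set.

For the converse, call a rule *linear* if it satisfies (A1), (A2) and (12). By Lemma A.2, it is enough to classify linear rules. Two operations preserve linearity.

- The rule $f\mapsto X_{-f}$ has multipliers $-b_k$.
- For $m\ge1$, define the *$m$th subrule* by $X_f^{[m]}(t)=mX_{f(m\,\cdot)}(t/m)$. By (A2), $u_{f(m\,\cdot)}$ has period $1/m$, so this is a rule. It has multipliers $b_{mk}$.

Let $K=\{k\ne0:b_k\ne0\}$. If $K$ is empty, then (12) gives (i). Assume from now on that $K$ is not empty.

*Step 1: A one-sided bound.* Let $k_0\in K$ be positive and put $m=2k_0$. We show that there are a sign $\varepsilon$ and a finite signed measure $g_0$ such that

$$b_{mk}\,\hat g_0(k)=1\quad(k\ne0),\qquad\varepsilon g_0\text{ is bounded below on }\mathbb T.\tag{14}$$

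Passing to a subrule, we may take $k_0=1$. Let $f_n(x)=n\cos2\pi x$, and write $X_n,Y_n,\mu_n$ for the associated objects. The function $Y_n$ is even and decreasing on $[0,1/2]$, and $|\hat Y_n(1)|\le1/|b_1|$.

By Lemma A.3, the oscillation of $\cos2\pi X_n$ on each compact subinterval of $(0,1/2)$ is $O(1/n)$. The $\mu_n$-mass of such an interval therefore tends to zero. Along a subsequence we obtain a unimodal measure $G$ and a probability measure $\mu=p\delta_0+(1-p)\delta_{1/2}$ with

$$\hat\mu(k)=b_k\hat G(k)\qquad(k\ne0).$$

For even $k$ the left side is 1. Thus the image $g_0$ of $G$ under $t\mapsto2t$ satisfies the first part of (14). It has a bounded density outside each neighborhood of $0$.

Since $b_2\ne0$, we can repeat the argument for the second subrule. This gives a unimodal $G_1$ and a number $p_1\in[0,1]$ such that

$$G_1=p_1g_0+(1-p_1)\,g_0*\delta_{1/2}+\text{const}\cdot dt.$$

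If $p_1>0$, inspection near $0$ shows that $g_0$ is bounded below. If $p_1=0$, inspection near $1/2$ shows that $g_0$ is bounded above. This proves (14).

By changing the sign of the rule, we may assume that $\varepsilon=1$. Comparing Fourier coefficients shows that $R_mY_f-\int Y_f$ equals $g_0*\rho-\hat g_0(0)$, where $\rho$ is the image of $\mu_f$ under $t\mapsto mt$. Hence there is a constant $C$ with

$$R_mY_f(t)\ge\int_0^1Y_f-C\qquad\text{for all }f\text{ and }t.\tag{15}$$

*Step 2: The set $K$ equals $q\mathbb Z\setminus\{0\}$ for some $q$.* Use the narrow troughs

$$f_n(x)=-n(1-n|x|)_+,\qquad|x|\le1/2,\quad n\ge3,$$

and put $Z_n=-Y_n/n$. Then $Z_n$ is even and nonincreasing on $[0,1/2]$, with $Z_n(0)=1$. It vanishes on $[r_n,1/2]$, where $X_n(r_n)=1/n$.

Since $Y_n\le0$, we have $R_mY_n(0)\le-n/m$. By (15), $\int Z_n\ge1/m-C/n$. Pass to a subsequence along which $Z_n\to Z$ in $L^1$, $\mu_n\to\mu$ weakly and $r_n\to r$. We may take $Z$ even and nonincreasing on $[0,1/2]$. Then $c=\int Z>0$, the function $Z$ vanishes almost everywhere outside $[-r,r]$, and $0<r\le1/2$. Also $\mu((-r,r))=0$, because $\mu_n((-r_n,r_n))=2/n$.

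From (12) and $|\hat\mu_n(k)|\le1$,

$$\hat Z(k)=0\quad(k\in K),\qquad\hat\mu(k)=0\quad(k\notin K,\ k\ne0).\tag{16}$$

Thus $Z*\mu=c$ almost everywhere on $\mathbb T$.

We lift this identity to the line. Let $\tilde Z(t)=Z(t-r)$ on $(0,2r)$, and $\tilde Z=0$ elsewhere. Regard $\mu$ as a measure on $[r,1-r]$, and let $\tilde\mu$ be its translate to $[0,1-2r]$. The convolution $\tilde Z*\tilde\mu$ vanishes outside $[0,1]$, and its periodization is $c$. So it equals $c1_{[0,1]}$. Factorizations of the uniform distribution were studied by Lewis (1967); the case needed here has a short direct proof.

The derivative $D$ of $\tilde Z$ is a finite measure on $[0,2r]$, nonnegative on $[0,r)$, and

$$D*\tilde\mu=c(\delta_0-\delta_1).$$

Evaluating on $\{0\}$ gives $D(\{0\})\tilde\mu(\{0\})=c$. Evaluating on $(0,r)$ then gives $D((0,r))=0$. By symmetry, $Z$ is almost everywhere equal to a constant $\zeta>0$ on $(-r,r)$, and $D=\zeta(\delta_0-\delta_{2r})$. Convolution with $\sum_{j\ge0}\delta_{2rj}$ yields

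$$\tilde\mu=\frac c\zeta\sum_{j\ge0}(\delta_{2rj}-\delta_{1+2rj}).$$

Since $\tilde\mu(\{1\})\ge0$, we must have $2r=1/q$ for an integer $q$. Then $\mu$ is uniform on the $q$ points $r+j/q$.

It follows that $\hat\mu(k)\ne0$ when $q$ divides $k$, and $\hat Z(k)=\zeta\sin(\pi k/q)/(\pi k)\ne0$ otherwise. By (16), $K=q\mathbb Z\setminus\{0\}$.

*Step 3: The kernel when $q=1$.* In Steps 3 to 5, suppose that all $b_k$ are nonzero. Carry out Steps 1 and 2 with $k_0=1$, again arranging that $\varepsilon=1$. The sequence in Step 2 now has $\mu_n\to\delta_{1/2}$.

For $k\ne0$, the $k$th Fourier coefficient of $Y_n(\cdot+1/2)$ therefore tends to $1/b_k$. Lemma A.3 gives a unimodal measure

$$g=\sigma\delta_0-\sigma'\delta_{1/2}+\kappa\,dt,\qquad\hat g(k)=1/b_k\quad(k\ne0).$$

By (12), $Y_f-g*\mu_f$ is constant for every $f$.

Put $g^\circ=g+g*\delta_{1/2}$. This measure has period $1/2$, and its image under doubling is $2g_0$ up to a multiple of $dt$. By (14), it is bounded below.

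It is not bounded above. Indeed, for curves of period $1/2$ we have $g*\mu_f=g^\circ*\mu_f/2$, and such curves can have arbitrarily large oscillation. Since $g^\circ$ is locally bounded away from $\{0,1/2\}$, we conclude that

$$g^\circ\text{ is not bounded above on any neighborhood of }0.\tag{17}$$

*Step 4: Convexity of the kernel.* Fix $a\in(0,1/2)$, and consider the even curves

$$f_{n,\xi}(x)=-n\,\big|\,|x|-\xi\,\big|,\qquad|x|\le1/2,\quad0\le\xi\le1/2.$$

By (A1), $\xi\mapsto X_{f_{n,\xi}}(a)$ is a continuous map of $[0,1/2]$ to itself. Choose a fixed point, and let $X_n,Y_n,\mu_n$ belong to the corresponding curve. Then

$$Y_n(t)=-n\,|X_n(t)-X_n(a)|,\qquad0\le t\le1/2.\tag{18}$$

The density $W_n$ of $g*\mu_n$ differs from $Y_n$ by a constant and is bounded in $L^1$. It is even, increases on $[0,a]$ and decreases on $[a,1/2]$. It is therefore uniformly bounded on compact subsets of $(0,a)\cup(a,1/2)$, and uniformly bounded above near $0$ and near $1/2$.

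By (18), the $\mu_n$-mass of each such compact subset is $O(1/n)$. A subsequential limit $\mu$ is thus an even probability measure on $\{0,a,-a,1/2\}$. The limit $g*\mu$ has a finite nondecreasing density on $(0,a)$, and is bounded above near $0$ and $1/2$.

Consequently $g^\circ*\mu$ is bounded above near $0$. Since $g^\circ$ is bounded below and has period $1/2$,

$$g^\circ*\mu\ge\mu(\{0,1/2\})\,g^\circ-C\,dt.$$

By (17), $\mu(\{0,1/2\})=0$. We have proved that, for every $a\in(0,1/2)$,

$$g*(\delta_a+\delta_{-a})\text{ has a finite nondecreasing density on }(0,a).\tag{19}$$

Take $a=1/3$ and inspect (19) near $1/6$. The two terms are translates of $g$ near $-1/6$ and near $1/2$. Hence $g$ has a bounded density near $1/2$. So $\sigma'=0$, and $\kappa$ is locally bounded on $(0,1)$.

Now (19) says that $t\mapsto\kappa(a-t)+\kappa(a+t)$ agrees almost everywhere on $(0,a)$ with a nondecreasing function. At every continuity point $a\ne1/2$ of $\kappa$, using symmetry when $a>1/2$, we obtain

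$$\kappa(a-t)+\kappa(a+t)\ge2\kappa(a)\quad\text{for almost all }t\in(0,\min(a,1-a)).$$

There are only countably many discontinuities. Integrate in $a$ against a nonnegative test function on $(0,1)$, use Fubini's theorem, divide by $t^2$ and let $t\downarrow0$ outside a null set. This gives $\kappa''\ge0$ in the sense of distributions. So $\kappa$ has a convex version, and after subtracting a constant we have $\kappa(1/2)=0$. Condition (K1) follows from (17).

*Step 5: The non-lattice condition.* Suppose that $\nu$ is concentrated on $N^{-1}\mathbb Z$. Then $\kappa$ is bounded and piecewise linear, so $\sigma>0$. Its second derivative on $\mathbb T$ is a measure of total mass zero on $N^{-1}\mathbb Z$. Hence $\hat\kappa(Nk)=0$ for $k\ne0$.

The $N$th subrule thus has all multipliers equal to $1/\sigma$. For every $f$, it provides a continuously differentiable $X\in\mathcal H$ with $\sigma X'=f\circ X-\lambda$.

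Take $f(x)=A|\sin\pi x|^{1/2}$. At the zero of $f\circ X$, the inequality $X'\ge0$ gives $\lambda\le0$. Therefore $\sigma X'\ge f\circ X$, and

$$1\le\int_0^1\frac{\sigma X'(t)}{f(X(t))}\,dt=\frac\sigma A\int_0^1(\sin\pi x)^{-1/2}\,dx.$$

This fails for large $A$. Thus (K2) holds and $g$ is admissible. Undoing the possible change of sign, we have $1/b_k=\varepsilon\hat g(k)$ for all $k\ne0$.

*Step 6: Conclusion.* For general $q$, apply Steps 3 to 5 to the $q$th subrule. This gives an admissible $g$ and a sign with $1/b_{qk}=\varepsilon\hat g(k)$.

By Step 2 and (12), every $u_f$ has period $1/q$. So $\tilde X(t)=qX_f(t/q)$ belongs to $\mathcal H$. By (12) and (13), it solves (4) for the curve $R_qf$. The uniqueness in Theorem 3.1 gives (ii).

Finally, the rule (5) has $b_k=0$ unless $q$ divides $k$, and $\varepsilon\hat g(k)b_{qk}=1$. The multipliers therefore determine $q$, and they determine $\varepsilon g$ up to a multiple of $dt$. Condition (K1) fixes the sign, and $\kappa(1/2)=0$ fixes the multiple. ∎

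**Proof of Corollary 4.1.** By (12) and the monotonicity of $X_f$, we have $|u_f|\le1$. So $Es(F)$ exists as a Bochner integral, and it belongs to $\mathcal S$. It lies in the closure of the convex set $\mathcal C$, which is closed in $\mathcal S$. Hence $s(E_\oplus F)=Es(F)$, and (a) is the variance identity in Hilbert space. For (b), relation (12) shows that $Y_f$ determines $X_f$, and therefore $f$. ∎

**Proof of Theorem 4.2.** Since $g\ge0$, we have $Y_f=\lambda-g*\mu_f\le\lambda$ and $\int Y_f=\lambda-\|g\|$. As $\max f=\max Y_f$, this proves (7). With $\bar Y=\sum p_iY_{f_i}$,

$$\sum_ip_i\max f_i\ \ge\ \max\bar Y=\max\bar f\ \ge\ \int_0^1\bar Y\ \ge\ \sum_ip_i\max f_i-\|g\|.$$

For sharpness, let $\rho$ be a Poisson kernel. The pair with $X'=\rho$ and $Y=-g*\rho$, normalized as in (4), belongs to $\mathcal C$. As $\rho$ concentrates at $0$, we have $Y(1/2)\to-\kappa(1/2)=0$, and so $\max Y\to0$. For fixed $\rho$, average $N$ equally spaced translates of the curve $\psi(X,Y)$. As $N\to\infty$, the averaged amplitude tends uniformly to $-\|g\|$. This completes (a).

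For (b), choose $t^*\in[0,1/2]$ with $\sum p_iX_{f_i}(t^*)=x^*$. By Jensen's inequality and (a),

$$\omega\Big(\Big|x^*-\sum_ip_i\tau_i\Big|\Big)\le\sum_ip_i\,\omega(|X_{f_i}(t^*)-\tau_i|)\le\sum_ip_i\{\max f_i-Y_{f_i}(t^*)\}\le\|g\|.\qquad∎$$
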